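\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\runin}[1]{\vspace*{0.1cm}\noindent\emph{#1}}

\begin{document}

\title{Tight Hop Bounds for Shortest Paths in Randomly Weighted Graphs of Constant Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The round complexity of parallel algorithms based on edge relaxations is governed by the largest number $\ell(G)$ of edges on a shortest path. These algorithms are often tested on networks with small unweighted diameter, large degrees, and independent uniform weights in $(0,1]$. For this weight model and every fixed $D\ge2$, we determine the maximum expected value of $\ell(G)$ over simple undirected $n$-node graphs of unweighted diameter at most $D$, up to a factor depending only on $D$. It is $\Theta(\log^2 n)$ for $D=2$. For $D=3,4,5,6,7,\dots$ it is $\Theta(n^{\alpha_D}\log^{1-\alpha_D}n)$, where $\alpha_D=\frac14,\frac13,\frac25,\frac37,\frac5{11},\dots$ is an explicit sequence converging exponentially fast to $\frac12$. We also obtain the tight dependence on the number of edges. In particular, a graph of diameter three with linearly many edges can force Bellman--Ford, and $\Delta$-stepping without shortcuts, to take polynomially many rounds under random weights.
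\end{abstract}

\section{Introduction}\label{sec-intro}

Many parallel algorithms for weighted graphs move distance labels across one edge per round. Their running time therefore depends on how many edges a shortest path can have. Ceccarello, Pietracaprina, Pucci and Upfal \cite{CPPU15} make this explicit: they bound the number of rounds of their diameter approximation algorithm in terms of $\ell_\Delta$, the number of edges needed by shortest paths of weight at most $\Delta$. To compare this parameter with the unweighted diameter, they assume random weights and bounded degree. Their benchmarks with random weights, however, include social networks and R-MAT graphs, which have very large degrees and small unweighted diameter. This suggests a question. \emph{If any two nodes are within $D$ hops of each other and the weights are random, how many hops can a shortest path take?}

\runin{Previous work.}
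The case $D=1$ is the complete graph, whose weighted distances were determined by Janson \cite{Jan99}. Under exponential weights, its longest shortest path has about $3.59\ln n$ edges \cite{ABL10}. Logarithmic hop counts between typical nodes are also known for sparse random graphs \cite{BHH10}. For arbitrary topologies, the average-case analyses of $\Delta$-stepping \cite{MS03} and of its adaptive refinements \cite{Mey02} depend on the node degrees.

The closest work is that of Devroye, Dujmovi\'c, Frieze, Mehrabian, Morin and Reed \cite{DDF17}, who study the height of the shortest-path tree of an arbitrary graph under exponential weights. For maximum degree $d_{\max}$ and unweighted diameter $D$ they prove the bound $O(d_{\max}(D+\log n))$, with refinements in terms of degeneracy, genus and expansion. Their matching examples require $D=\Omega(\log d_{\max})$. This excludes constant $D$, where $d_{\max}$ is necessarily polynomial in $n$ and the bound can exceed $n$. We are not aware of an earlier determination of the worst case for any fixed $D\ge2$.

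Constant diameter has been studied in distributed computing, where minimum spanning trees and low-congestion shortcuts lead to the exponent $(D-2)/(2D-2)$ \cite{LPP06,KP21}. Our exponents agree with it for $D\le4$ and are larger from $D=5$ on.

\runin{Our contribution.}
Give the edges of a simple undirected graph $G$ independent uniform weights in $(0,1]$, and let $\ell(G)$ be the largest number of edges on a shortest path. For $m\ge n$, let $H_D(n,m)$ be the maximum of $\Ex\,\ell(G)$ over graphs with at most $n$ nodes, at most $m$ edges, and unweighted diameter at most $D$. Define
\[
\delta_0=2,\qquad \delta_1=\tfrac43,\qquad \delta_{d+2}=\tfrac12\delta_d,\qquad
\alpha_D=\frac{1-\delta_D}{2-\delta_D},\qquad \beta_D=\frac{1-\delta_D}{3-\delta_D}.
\]
We prove that
\begin{equation}\label{eq-main2}
H_2(n,m)=\Theta(\log^2n)
\end{equation}
and that, for every fixed $D\ge3$,
\begin{equation}\label{eq-main}
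H_D(n,m)=\Theta\left(\min\left\{\Big(\frac{n}{\log n}\Big)^{\alpha_D},\Big(\frac{m}{\log^2 n}\Big)^{\beta_D}\right\}\cdot\log n\right).
\end{equation}
The hidden constants depend only on $D$. The first term of the minimum applies when the number of edges is unrestricted, and the second when $m=O(n)$. Table~\ref{tab-exp} lists the first exponents. We also determine the worst case for graphs made of $\tau\le n^{1-\epsilon}$ clusters of fixed unweighted radius $r\ge2$.

\begin{table}[t]
\centering
\begin{tabular}{lcccccc}
\toprule
$D$ & 3 & 4 & 5 & 6 & 7 & 8\\
\midrule
$\delta_D$ & $2/3$ & $1/2$ & $1/3$ & $1/4$ & $1/6$ & $1/8$\\
$\alpha_D$ & $1/4$ & $1/3$ & $2/5$ & $3/7$ & $5/11$ & $7/15$\\
$\beta_D$ & $1/7$ & $1/5$ & $1/4$ & $3/11$ & $5/17$ & $7/23$\\
\bottomrule
\end{tabular}
\caption{The exponents in \eqref{eq-main}.}\label{tab-exp}
\end{table}

The upper bounds have three steps. First, a spectral argument shows that a shortest path with many edges passes through many disjoint large balls. Second, the nodes of these balls are pairwise joined by paths of at most $D$ edges. If those paths were well spread over the edges, one of them would be light enough to bypass part of the shortest path. They must therefore concentrate on some edges, and this yields many nodes of the balls at a smaller hop distance from one another. Induction on the hop distance then gives the sequence $\delta_d$. Third, averaging over the endpoints of the path, in place of a union bound, gives the right power of $\log n$.

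\runin{Paper organization.}
Section~\ref{sec-prelim} fixes the notation. Section~\ref{sec-decomp} relates hop counts to large balls. Section~\ref{sec-upper} proves the upper bounds. Section~\ref{sec-lower} gives the matching constructions and the consequences for round complexity.

\section{Preliminaries}\label{sec-prelim}

Throughout, $D\ge2$ is fixed, $n$ is sufficiently large, and $m\ge n$. The graph $G=(V,E)$ is simple, undirected and connected, with at most $n$ nodes and at most $m$ edges. The weights $w(e)$ are independent and uniform in $(0,1]$, so shortest paths are almost surely unique. We write $\dist$ for weighted distance and $B(v,r)=\{u:\dist(v,u)\le r\}$. The sum of the degrees in $G$ of the nodes of $S$ is $\vol(S)$. We put $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$.

The \emph{hop diameter} of a node set is the largest unweighted distance in $G$ between two of its nodes. Following \cite{CPPU15}, $\Psi(G)$ is the hop diameter of $V$, and $\ell_\Delta$ is the largest number of edges on a shortest path of weight at most $\Delta$. Thus $\ell(G)=\max_\Delta\ell_\Delta$. A $\tau$-clustering is a partition of $V$ into $\tau$ sets, each with a center. Its radius is the largest distance from a node to its center, and $R_G(\tau)$ is the least possible weighted radius.

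\begin{definition}
Let $\Lambda=\lceil4\ln n\rceil$. A \emph{scale} is a power of two $K\ge1$. A \emph{$K$-interval} is an interval $[j/K,(j+1)/K)$ with $j$ a nonnegative integer.
\end{definition}

The first of the following facts is standard.

\begin{fact}\label{fact-sum}
A fixed path with $h$ edges has weight at most $y$ with probability at most $y^h/h!$. Moreover, $\sum_{h\le j}y^h/h!\le R^je^{y/R}$ for all $j,y\ge0$ and $R\ge1$.
\end{fact}

\begin{fact}\label{fact-delta}
The sequence $\delta_d$ is decreasing. If $i,j\ge0$ and $f\ge1$ are integers with $i+j+f=d$, then $\delta_{2i}+\delta_{2j}\ge(f+2)\delta_d$.
\end{fact}
\begin{proof}
The ratios $\delta_d/\delta_{d+1}$ alternate between $3/2$ and $4/3$. For a given $i+j$, the sum $\delta_{2i}+\delta_{2j}=2^{1-i}+2^{1-j}$ is smallest when $|i-j|\le1$, and it then equals $3\delta_{i+j+1}$. Finally, $3\delta_{d-f+1}\ge3(4/3)^{f-1}\delta_d\ge(f+2)\delta_d$.
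\end{proof}

\section{Multiscale graph decomposition}\label{sec-decomp}

At each scale $K$ we split the nodes into two classes. Nodes of the first class have large balls of radius $1/K$. Paths of weight $1/K$ within the second class have few edges. The split is guided by the spectral radius, that is, the largest eigenvalue of the adjacency matrix.

\begin{lemma}\label{lem-growth}
Let $k\ge1$ be an integer and let $G'$ be a fixed subgraph of $G$ with spectral radius $\lambda\ge4k$. Then $G'$ has a node $v$ such that, for all $r\ge0$,
\[
\Pr\big(|B(v,r)|<k\ \text{ or }\ \vol(B(v,r))<k^2\big)\le ke^{-kr}.
\]
\end{lemma}
\begin{proof}
Take a nonnegative eigenvector $x$ of $G'$ for $\lambda$, scaled so that its largest entry is $x_v=1$. The weights $-\ln(1-w(e))$ are exponential with mean one and are at least $w(e)$. Let $S_r$ be the ball of radius $r$ around $v$ in $G'$ under these weights. Then $S_r\subseteq B(v,r)$. Moreover, $(S_r)$ is a Markov chain in which a node $z\notin S$ joins $S$ at rate $e(z,S)$, its number of $G'$-neighbors in $S$.

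Call $S$ \emph{small} if $|S|<k$ or $\vol(S)<k^2$. For $S\ni v$, let $S'$ consist of the $\min\{k,|S|\}$ nodes of $S$ with the largest entries, and let $X=X(S)=\sum_{z\in S'}x_z$. Then $1\le X\le k$. Put $\theta=0$ if $|S|<k$, and $\theta=\min_{z\in S'}x_z\le X/k$ otherwise. Adding $z$ to $S$ increases $X$ by $(x_z-\theta)_+$, and $x_z\le\theta$ for $z\in S\setminus S'$. At a small set $S$, the drift of $X$ is therefore
\begin{align*}
\sum_{z\notin S}e(z,S)(x_z-\theta)_+
&\ge\sum_{z\notin S'}e(z,S')(x_z-\theta)\\
&\ge\lambda X-\sum_{z\in S'}e(z,S')x_z-\theta\vol(S)\ \ge\ (\lambda-2k)X\ \ge\ 2kX.
\end{align*}
Here we used $e(z,S')\le k$ and the fact that either $\theta=0$ or $\vol(S)<k^2$.

An increment $y\le1\le X$ of $X$ lowers $1/X$ by at least $y/(2X^2)$. Let $\phi(S)=1/X(S)$ for small $S$, and $\phi(S)=0$ otherwise. A superset of a set that is not small is not small, so the drift of $\phi$ is at most $-k\phi$ in every state. Hence $\Ex\,\phi(S_r)\le e^{-kr}$. The lemma follows because $\phi\ge1/k$ on small sets.
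\end{proof}

Part (b) of the next lemma uses the usual path counting argument, as in \cite{MS03,DDF17}.

\begin{lemma}\label{lem-split}
There are sets $F_K\subseteq V$, independent of the weights and empty for $K\ge n$, such that the following event $\cE$ has probability $1-O(1/n)$. For every scale $K$:
\begin{enumerate}
\item[(a)] each $v\in F_K$ satisfies $|B(v,1/K)|\ge\Lambda K$ and $\vol(B(v,1/K))\ge(\Lambda K)^2$;
\item[(b)] each path of weight at most $1/K$ that avoids $F_K$ has at most $30\Lambda$ nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $k=\Lambda K$. Starting from $G$, as long as the remaining graph has spectral radius at least $4k$, delete the node given by Lemma~\ref{lem-growth}. Let $F_K$ be the set of deleted nodes. It is empty unless $4k<n$. So each of its nodes violates (a) with probability at most $ke^{-\Lambda}\le n^{-3}$.

Let $h=30\Lambda$. The graph $G-F_K$ has at most $n(4k)^h$ walks with $h$ edges. By Fact~\ref{fact-sum}, (b) fails with probability at most $n(4\Lambda)^h/h!\le n(4e/30)^h\le ne^{-h}$. Take a union bound over the scales up to the first one that is at least $n$. For larger scales, (a) is vacuous and (b) follows from its validity at that scale.
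\end{proof}

Let $L_K$ be the largest number of nodes of $F_K$ that lie on a common shortest path and have pairwise distances at least $4/K$. We bound the hop count in terms of these numbers by splitting distance intervals, in the manner of Meyer's adaptive bucket splitting \cite{Mey02}.

\begin{theorem}\label{thm-decomp}
On the event $\cE$, we have $\ell(G)\le30\Lambda\big(\Psi(G)+1+5\sum_KL_K\big)$, where the sum is over all scales.
\end{theorem}
\begin{proof}
Let $P$ be a shortest path. The \emph{position} of a node of $P$ is its distance from the first node, and is at most $\Psi(G)$. Call a $K$-interval \emph{busy} if it contains the position of a node of $P\cap F_K$. Positions in distinct $K$-intervals whose indices agree modulo $5$ differ by more than $4/K$. So at most $5L_K$ of the $K$-intervals are busy.

Start with the first $\Psi(G)+1$ intervals of scale $1$, and repeatedly replace a busy $K$-interval by its two $2K$-intervals. This ends with at most $\Psi(G)+1+5\sum_KL_K$ intervals, none of them busy. The nodes with positions in a final $K$-interval form a subpath of weight less than $1/K$ that avoids $F_K$. There are at most $30\Lambda$ of them.
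\end{proof}

\section{Upper bounds}\label{sec-upper}

We now use the unweighted diameter to bound $L_K$. The following definition applies to short paths the notion of a spread distribution, familiar from the theory of thresholds \cite{FKNP21}.

\begin{definition}
Let $\kappa\ge1$. Two node sets $A,B$ are \emph{$\kappa$-linked} if there is a random path $\pi$ from $A$ to $B$, with at most $D$ edges, such that $\Pr(S\subseteq\pi)\le\kappa^{-|S|}$ for every edge set $S$.
\end{definition}

This property does not involve the weights, and it is preserved when $A$ or $B$ is enlarged. Intersecting sets are $\kappa$-linked by a path without edges.

Given nodes $s,u,t$, put $a=\dist(s,u)$, and let $b\ge0$ be the least radius for which $B(s,a)$ and $B(t,b)$ are $\kappa$-linked. Define
\[
Z_\kappa(s,u,t)=\kappa\,\big(\dist(s,t)-a-b\big)_+ .
\]
The next lemma shows that the gap between two $\kappa$-linked balls is typically $O(1/\kappa)$.

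\begin{lemma}\label{lem-bypass}
There is a constant $C=C(D)$ such that $\Ex\exp(Z_\kappa(s,u,t)/C)\le2$ for all fixed $s,u,t$ and $\kappa\ge1$.
\end{lemma}
\begin{proof}
It suffices to show that $\Pr(Z_\kappa>Dj)\le(1-2^{-D})^j$ for every integer $j\ge1$. Let $A=B(s,a)$ and $B=B(t,b)$. If these sets meet, then $Z_\kappa=0$.

Otherwise, condition on the sets $A$ and $B$ and on the weights of the edges inside each of them. This determines $a$, $b$, the distances from $s$ within $A$, and the distances from $t$ within $B$. The constraints on the remaining weights are exactly
\[
w(xy)>a-\dist(s,x)\quad(x\in A,\ y\notin A),\qquad
w(xy)>b-\dist(t,x)\quad(x\in B,\ y\notin B).
\]
Indeed, under these constraints the balls around $s$ up to radius $a$, and around $t$ up to radius $b$, are determined by the inside weights, and so is the minimality of $b$. The remaining weights are thus independent, and $w(e)$ is uniform in $(\theta_e,1]$, where $\theta_e$ is the largest lower bound imposed on $e$, or $0$ if there is none.

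Call $e$ \emph{open} if it lies inside $A$ or inside $B$, or if $w(e)\le\theta_e+j/\kappa$. Suppose there is an open path from $A$ to $B$ with at most $D$ edges. Take a subpath from $x\in A$ to $y\in B$ with no inner node in $A\cup B$. Its thresholds $\theta_e$ sum to at most $a-\dist(s,x)+b-\dist(t,y)$. Hence $\dist(s,t)\le a+b+Dj/\kappa$, that is, $Z_\kappa\le Dj$.

Edges are open independently, each with probability at least $\min\{1,j/\kappa\}\ge1-(1-1/\kappa)^j$. So the open edges dominate the union of $j$ independent copies of a random set $\omega$ that contains each edge independently with probability $1/\kappa$. Let $\pi,\pi'$ be independent copies of the random path linking $A$ and $B$, and put $Y=\Ex_\pi[\kappa^{|\pi|}\mathbf 1(\pi\subseteq\omega)]$. Then $\Ex Y=1$ and
\[
\Ex Y^2=\Ex\,\kappa^{|\pi\cap\pi'|}\le\Ex_\pi\sum_{S\subseteq\pi}\kappa^{|S|}\Pr(S\subseteq\pi')\le2^D.
\]
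By the Cauchy--Schwarz inequality, each copy of $\omega$ contains a path of the required kind with probability at least $2^{-D}$.
\end{proof}

Assume that $\cE$ holds, fix a scale $K$ with $L_K\ge3$, and put $k=\Lambda K$ and $l=\lfloor L_K/3\rfloor\ge L_K/5$. Take $3l$ nodes of $F_K$ in order along a shortest path, with pairwise distances at least $4/K$. Their balls of radius $1/K$ are disjoint. Divide the balls into a \emph{first}, a \emph{middle} and a \emph{last} group of $l$ consecutive balls each.

A \emph{corridor} consists of a node $s$ in a ball of the first group, a node $t$ in a ball of the last group, and a family of \emph{marked} balls of the middle group. In each marked ball we select a \emph{representative} node and a set of exactly $k$ nodes. The union of these $k$-sets is denoted by $U$.

\begin{lemma}\label{lem-corridor}
In any corridor, let $W\subseteq U$ have size $N\ge42k$. Then there are disjoint sets $W^-,W^+\subseteq W$, each of size at least $N/3$, and a representative $u$ with the following property. For every $\kappa$ such that $W^-$ and $W^+$ are $\kappa$-linked,
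\[
Z_\kappa(s,u,t)\ge\frac{\kappa N}{kK}.
\]
\end{lemma}
\begin{proof}
Number the marked balls in path order, and sort $W$ accordingly. Let $W^-$ and $W^+$ be the first and the last $\lceil N/3\rceil$ nodes. Suppose that $W^-$ ends in marked ball $i$ and that $W^+$ starts in marked ball $j$. The balls $i,\dots,j$ contain at least $N/3$ nodes of $W$, so $j-i+1\ge N/(3k)\ge14$. Let $u$ be the representative of ball $i+1$.

Let $p_h$ be the position on the path of the center of marked ball $h$. Let $p^-$ and $p^+$ be the positions of the centers of the balls containing $s$ and $t$. The distance between nodes of two balls differs from the difference of the positions of their centers by at most $2/K$. Since $p_{i+1}-p_i\ge4/K$, it follows that $W^-\subseteq B(s,\dist(s,u))$. Also, $W^+\subseteq B(t,b')$ for $b'=p^+-p_j+2/K$.

If $W^-$ and $W^+$ are $\kappa$-linked, the radius $b$ in the definition of $Z_\kappa(s,u,t)$ is therefore at most $b'$. To conclude, note that
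\[
\dist(s,t)-\dist(s,u)-b'\ge p_j-p_{i+1}-\frac6K\ge\frac{4(j-i-1)-6}{K}\ge\frac1K\Big(\frac{4N}{3k}-14\Big)\ge\frac N{kK}.\qedhere
\]
\end{proof}

For diameter two, one application of this lemma suffices.

\begin{theorem}\label{thm-upper2}
If $\Psi(G)\le2$, then $\ell(G)=O(\log^2n)$ with probability $1-O(1/n)$. Hence $\Ex\,\ell(G)=O(\log^2n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-bypass} with $D=2$ and a union bound, with probability $1-O(1/n)$ we have $Z_{\Lambda K}(s,u,t)\le2C\Lambda$ for all $s,u,t$ and all scales $K<n$. Assume this event and $\cE$.

Fix a scale with $l\ge42$, and take a corridor in which all middle balls are marked. Apply Lemma~\ref{lem-corridor} to $W=U$, so that $N=lk$. Choose $x\in W^-$ and $y\in W^+$ independently and uniformly, and join them by a fixed path of at most two edges. A given edge lies on this path only if $x$ or $y$ is one of its endpoints, which has probability at most $12/N\le1/k$. Two given edges determine $x$ and $y$, so both lie on the path with probability at most $9/N^2\le1/k^2$.

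Thus $W^-$ and $W^+$ are $k$-linked, and $2C\Lambda\ge N/K=l\Lambda$. Hence $L_K=O(1)$ at each of the $O(\log n)$ scales below $n$, and Theorem~\ref{thm-decomp} applies. The bound on the expectation follows because $\ell(G)<n$ always.
\end{proof}

For larger diameters we use induction on the hop diameter. Put
\[
Z^K(s,u,t)=\max_{2\le d\le D}Z_{K^{\delta_d}}(s,u,t).
\]

\begin{lemma}\label{lem-induction}
Consider a corridor in which every representative $u$ satisfies $Z^K(s,u,t)\le Q$. Let $\Gamma_0=\Gamma_1=42+Q$ and $\Gamma_d=6d^2\Gamma_{d-1}$ for $d\ge2$. Then, for $d=0$ and for $2\le d\le D$, every $W\subseteq U$ of hop diameter at most $d$ satisfies
\[
|W|\le\Gamma_d\,kK^{1-\delta_d}.
\]
\end{lemma}
\begin{proof}
For $d=0$ we have $|W|\le1\le\Gamma_0k/K$. Let $d\ge2$, and suppose that $N=|W|>\Gamma_dkK^{1-\delta_d}$. Since $\delta_d\le1$, we have $N\ge42k$. Take $W^-$, $W^+$ and $u$ from Lemma~\ref{lem-corridor}. Choose $x\in W^-$ and $y\in W^+$ independently and uniformly, and let $\pi$ be a fixed path of at most $d$ edges between them. We claim that $\pi$ shows $W^-$ and $W^+$ to be $K^{\delta_d}$-linked.

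Fix a set $S$ of $f$ edges. We may assume $1\le f\le d$. Let $q_i^-$ be the probability that $x$ is within $i$ hops of an endpoint of an edge of $S$, and define $q_i^+$ likewise for $y$. The nodes of $U$ within $i$ hops of any one node form a set of hop diameter at most $2i$. If $2i<d$, the induction hypothesis therefore gives
\[
q_i^\pm\le\frac{2d\,\Gamma_{d-1}kK^{1-\delta_{2i}}}{N/3}\le\frac1d\,K^{\delta_d-\delta_{2i}}.
\]
If $2i\ge d$, then $q_i^\pm\le1\le K^{\delta_d-\delta_{2i}}$.

When $S\subseteq\pi$, at most $d-f$ edges of $\pi$ come before the first edge of $S$ or after the last one. There are at most $d$ pairs $(i,j)$ of nonnegative integers with $i+j=d-f$, and each has $2i<d$ or $2j<d$. By independence and Fact~\ref{fact-delta},
\[
\Pr(S\subseteq\pi)\le\sum_{i+j=d-f}q_i^-q_j^+\le\max_{i+j=d-f}K^{2\delta_d-\delta_{2i}-\delta_{2j}}\le K^{-f\delta_d}.
\]
This proves the claim. Lemma~\ref{lem-corridor} now gives $Q\ge K^{\delta_d}N/(kK)>\Gamma_d$, a contradiction.
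\end{proof}

A union bound would let us take $Q=O(\log n)$, which is too large for a tight result. At the scale that matters, however, the balls along the path hold a constant fraction of the nodes or of the volume. We can then find a corridor with $Q=O(1)$ in expectation by averaging. The upper bound in \eqref{eq-main} is the case $\tau=1$ of the following theorem.

\begin{theorem}\label{thm-upper}
Let $D\ge3$ and $1\le\tau\le n/\Lambda^2$. If $V$ is the union of $\tau$ sets of hop diameter at most $D$, then
\[
\Ex\,\ell(G)=O\left(\tau\Lambda\min\left\{\Big(\frac n{\tau\Lambda}\Big)^{\alpha_D},\Big(\frac m{\tau\Lambda^2}\Big)^{\beta_D}\right\}\right).
\]
\end{theorem}
\begin{proof}
Write $\delta=\delta_D<1$ and
\begin{equation}\label{eq-Kstar}
K_*=\min\left\{\Big(\frac n{\tau\Lambda}\Big)^{1/(2-\delta)},\Big(\frac m{\tau\Lambda^2}\Big)^{1/(3-\delta)}\right\}\ge1 .
\end{equation}
The claimed bound is $O(\tau\Lambda K_*^{1-\delta})$. Give node $v$ the mass $\mu(v)=1/(2n)+\deg(v)/(4m)$, so that the total mass is at most one. On $\cE$, the ball of radius $1/K$ around a node of $F_K$ has mass at least
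\[
\mu_K=\frac{\Lambda K}{2n}+\frac{\Lambda^2K^2}{4m}.
\]
The definition of $K_*$ gives
\begin{equation}\label{eq-mass}
\tau K^{1-\delta}\mu_K\ge\tfrac14(K/K_*)^3\quad(K\le K_*),\qquad
\tau K_*^{1-\delta}\mu_K\ge\tfrac14K/K_*\quad(K\ge K_*).
\end{equation}

\emph{Scales above $K_*$.} On $\cE$, disjointness of the balls gives $L_K\le1/\mu_K$. By \eqref{eq-mass}, $\sum_{K>K_*}L_K\le8\tau K_*^{1-\delta}$.

\emph{Scales up to $K_*$.} Define
\[
M_K=\sum_{s,u,t\in V}\mu(s)\mu(u)\mu(t)\exp\big(Z^K(s,u,t)/C\big).
\]
By Lemma~\ref{lem-bypass}, $\Ex M_K\le2D$. Assume that $\cE$ holds and that $L_K\ge3\tau K^{1-\delta}$, and form the three groups of $l$ balls. Each group has mass at least $l\mu_K$. So there are nodes $s$ in the first group and $t$ in the last group with
\begin{equation}\label{eq-avg}
\sum_{u\in V}\mu(u)\exp\big(Z^K(s,u,t)/C\big)\le\frac{M_K}{(l\mu_K)^2}.
\end{equation}
Put $Q=C\ln\big(2M_K/(l\mu_K)^3\big)$, which is positive because $M_K\ge(l\mu_K)^3$. Mark a middle ball if it contains a node $u$ with $Z^K(s,u,t)\le Q$, and make such a node its representative. An unmarked middle ball contributes more than $2/l$ times the right-hand side of \eqref{eq-avg} to the sum on the left. Hence at least $l/2\ge L_K/10$ balls are marked.

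The set $U$ of this corridor has at least $kL_K/10$ nodes and is the union of $\tau$ sets of hop diameter at most $D$. Lemma~\ref{lem-induction} gives $L_K=O(\tau K^{1-\delta}(1+Q))$. Since $l\ge\frac35\tau K^{1-\delta}$, inequality \eqref{eq-mass} gives $l\mu_K=\Omega((K/K_*)^3)$. Therefore
\[
L_K=O\Big(\tau K^{1-\delta}\big(1+\ln_+M_K+\ln(K_*/K)\big)\Big).
\]
This bound is trivial when $L_K<3\tau K^{1-\delta}$, so it holds throughout $\cE$. Now $\Ex\ln_+M_K\le2D$. Since $\delta<1$ and the scales are powers of two, summing gives
\[
\Ex\Big[\mathbf 1_\cE\sum_{K\le K_*}L_K\Big]=O(\tau K_*^{1-\delta}).
\]

Finally, a path with the fewest edges between its endpoints contains at most $D+1$ nodes of each of the $\tau$ sets, so $\Psi(G)<\tau(D+1)$. The result follows from Theorem~\ref{thm-decomp}, as the complement of $\cE$ contributes $O(1)$ to $\Ex\,\ell(G)$.
\end{proof}

\section{Lower bounds}\label{sec-lower}

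\subsection{Diameter at least three}

As in \cite{DDF17}, we combine a long, dense graph that is quick to traverse with a sparse structure that lowers the unweighted diameter. Here the sparse structure must have constant depth. We control its effect through a quadratic energy, in the spirit of the resistance bound of Lyons, Pemantle and Peres \cite{LyPP99}.

A \emph{chain} consists of $L$ cliques with $k$ nodes each. The $j$-th clique contains two \emph{joints} $c_{j-1}$ and $c_j$, and the cliques are otherwise disjoint. A \emph{chord} is an additional edge $e=c_ac_b$ with $|a-b|\ge2$. Its \emph{span} is $\operatorname{sp}(e)=|a-b|$. The \emph{energy} of a set of chords is $\sum_e\operatorname{sp}(e)^2$.

\begin{lemma}\label{lem-chain}
Let $k$ be sufficiently large, and add to a chain a set of chords of energy at most $2^{-10}Lk/\ln k$. Then $\Ex\dist(c_0,c_L)\le2L\ln k/k$. With probability at least $3/4$, the shortest path from $c_0$ to $c_L$ has at least $(L\ln k)/20$ edges.
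\end{lemma}
\begin{proof}
The \emph{crossing} of a clique is the shortest path inside it between its two joints. Under exponential weights of mean one, its expected weight is $\frac1{k-1}\sum_{i<k}\frac1i$ \cite{DP93,Jan99}. Uniform weights are stochastically smaller, so in our model the expectation is at most $2\ln k/k$. This proves the first assertion.

Put $\eta=64\ln k/k$, and call a clique \emph{short} if its crossing has at most $0.1\ln k$ edges. By Markov's inequality and Fact~\ref{fact-sum} with $R=256$, a clique is short with probability at most
\[
\frac1{32}+\sum_{h\le0.1\ln k}\frac{k^{h-1}\eta^h}{h!}\le\frac1{32}+k^{-1+0.1\ln256+1/4}\le\frac1{16}.
\]
So the number $X$ of short cliques satisfies $\Ex X\le L/16$.

Let $P$ be the shortest path from $c_0$ to $c_L$, and let $Y$ be the total span of its chords. Summing over all chords of the graph,
\[
\eta Y\le\dist(c_0,c_L)+\sum_e\big(\eta\operatorname{sp}(e)-w(e)\big)_+ .
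\]
Since $\Ex(y-w(e))_+\le y^2/2$ for $y\ge0$, we get $\Ex Y\le L/32+(\eta/2)\sum_e\operatorname{sp}(e)^2\le L/16$. Hence $X+Y\le L/2$ with probability at least $3/4$.

The path $P$ is a sequence of chords and crossings. For each $j$, it either contains the crossing of the $j$-th clique or a chord $c_ac_b$ with $a<j\le b$. So it contains at least $L-X-Y$ crossings of cliques that are not short.
\end{proof}

\begin{theorem}\label{thm-lower}
For every fixed $D\ge3$, the lower bound in \eqref{eq-main} holds.
\end{theorem}
\begin{proof}
Let $g=\lfloor D/2\rfloor-1$ and $\delta=\delta_D$. Then $\delta=2^{-g}$ for even $D$, and $\delta=\frac23\,2^{-g}$ for odd $D$. For an integer $p\ge2$, put
\[
K=p^{3\cdot2^g},\qquad L=K^{1-\delta},\qquad k=2^{10}D\Lambda K,\qquad r_i=K^{1-2^{-i}}\quad(0\le i\le g).
\]
(In this proof $K$ need not be a scale.) The numbers $1=r_0<r_1<\dots<r_g$ are powers of $p$, and $r_i^2/r_{i-1}=K$. For even $D$ we have $L=r_g$. For odd $D$ we have $L=pr_g$ and $p^2L=K$.

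Take a chain of $L$ cliques of size $k$ and add the following edges, omitting loops and edges already present.
\begin{enumerate}
\item For $1\le i\le g$ and each multiple $a$ of $r_{i-1}$ with $0\le a<L$, join $c_a$ to $c_{r_i\lfloor a/r_i\rfloor}$. For each $i$, these chords have energy at most $(L/r_{i-1})r_i^2=LK$.
\item If $D$ is odd, join pairwise the $p$ joints $c_a$ such that $r_g$ divides $a$ and $0\le a<L$. These chords have energy at most $p^2L^2=LK$.
\end{enumerate}
Every node is within one hop of a joint $c_a$ with $a<L$, and hence within $g+1$ hops of such a joint with $a$ divisible by $r_g$. For even $D$ that joint is $c_0$. For odd $D$ those joints are pairwise adjacent. In both cases $\Psi(G)\le D$.

Let $K_*$ be given by \eqref{eq-Kstar} with $\tau=1$, and note that $K_*\ge n^{1/4}$. Choose the largest $p$ with $K\le K_*/(2^{10}D)$. Then $K=\Theta(K_*)$. The graph has at most $Lk\le n$ nodes and at most $Lk^2\le m$ edges. The total energy is at most $DLK\le2^{-10}Lk/\ln k$, because $\ln k\le\Lambda$. Lemma~\ref{lem-chain} gives $\Ex\,\ell(G)=\Omega(L\ln k)=\Omega(K_*^{1-\delta}\log n)$, as required.
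\end{proof}

\subsection{Diameter two}

Our example has a node adjacent to all others, which a growing ball reaches soon after it becomes large. We therefore need a ball that travels $\Omega(\log^2n)$ hops while it is still small. We use cliques of geometrically increasing sizes. The ball then accelerates, and it reaches the last clique before it has filled any of the earlier ones.

\begin{theorem}\label{thm-lower2}
There is a graph with at most $n$ nodes and at most $n$ edges, and with a node adjacent to all others, such that with probability $1-o(1)$ some shortest path has weight $o(1)$ and $\Omega(\log^2n)$ edges.
\end{theorem}
\begin{proof}
Put $q=\lfloor(n/2)^{1/8}\rfloor$ and $J=\lfloor\log_{64}q\rfloor$. Take disjoint cliques $V_1,\dots,V_J$ of sizes $k_i=64^iq^3$, and split each into $q$ equal parts. For all $i<J$ and $j\le q$, join the $j$-th part of $V_i$ completely to the $j$-th part of $V_{i+1}$. A node of $V_{i-1}$ or $V_{i+1}$ then has $k_i/q$ neighbors in $V_i$. Call this graph $G'$, and obtain $G$ by adding a node $z$ adjacent to all others. The graph $G$ has at most $2q^4$ nodes and at most $2q^8\le n$ edges.

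Grow a ball in $G'$ from a fixed $s\in V_1$, regarding its radius as time. Let $N_i$ be the number of its nodes in $V_i$, with $N_0=N_{J+1}=0$. The uniform distribution has hazard rate $1/(1-x)$. So, conditionally on the past, each edge leaving the ball brings in its outer endpoint at rate at least $1$, and at rate at most $2$ up to time $1/2$. Let $a_i$ and $b_i$ be the times at which $N_i$ reaches $1$ and $q$, respectively.

\emph{The ball advances quickly.} While $1\le N_i<q$, the count $N_i$ increases at rate at least $k_iN_i/2$. The size at time $y$ of a Yule process of rate $k_i/2$ is geometric with parameter $e^{-k_iy/2}$, so it is below $q$ with probability at most $qe^{-k_iy/2}$. After time $b_i$, as long as $N_{i+1}=0$, the ball enters $V_{i+1}$ at rate at least $k_{i+1}$. Hence, with probability at least $1-2J/q$, we have $b_i-a_i\le4\ln q/k_i$ for all $i\le J$ and $a_{i+1}-b_i\le\ln q/k_{i+1}$ for all $i<J$. Summing these inequalities gives, for all $i$,
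\begin{equation}\label{eq-times}
b_J-b_i\le y_i:=\frac{\ln q}{12k_i},\qquad b_J-a_i\le\frac{5\ln q}{k_i}.
\end{equation}
In particular, $b_J\le5\ln q/k_1=o(1)$.

\emph{The ball stays small.} Let $\xi$ be the minimum of $1/2$ and the first time at which some $N_i$ reaches $q^2$. Between times $b_i$ and $\xi$, the count $N_i$ increases at rate at most
\[
2\Big(k_iN_i+\frac{k_i}q(N_{i-1}+N_{i+1})\Big)\le2k_i(N_i+2q)\le6k_iN_i.
\]
Its expectation at time $\min\{\xi,b_i+y_i\}$ is thus at most $qe^{6k_iy_i}=q^{3/2}$. By Markov's inequality, with probability at least $1-J/\sqrt q$ each $N_i$ is below $q^2$ at that time. Together with \eqref{eq-times}, this rules out $\xi\le b_J$. So, with probability $1-o(1)$, the ball of radius $b_J$ has at most $Jq^2$ nodes.

The weights of the edges at $z$ are independent of all this. The probability that one of those leading into the ball has weight at most $b_J$ is at most $5Jq^2\ln q/k_1=o(1)$. If none does, then $\dist(s,z)>b_J$. Let $t\in V_J$ be the node reached at time $b_J$. The shortest path $P$ from $s$ to $t$ in $G'$ is then also shortest in $G$.

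\emph{The path has many edges.} For $i\le J-7$, let $P_i$ be the subpath of $P$ from its first node in $V_i$ to its first node in $V_{i+7}$. It stays in $V_1\cup\dots\cup V_{i+7}$ and changes clique at least seven times. By \eqref{eq-times}, its weight is at most $5\ln q/k_i$.

At most $2q^4(3k_{i+7})^hq^{-7}$ paths with $h$ edges stay in those cliques and change clique at least seven times. To see this, choose the first node, then the sequence of cliques, and then the other nodes. Put $R=15\cdot64^7$. By Fact~\ref{fact-sum}, the probability that one of these paths has weight at most $5\ln q/k_i$ and at most $\ln q/\ln R$ edges is at most
\[
2q^{-3}\sum_{h\le\ln q/\ln R}\frac{(R\ln q)^h}{h!}\le\frac2q.
\]
So, with probability $1-o(1)$, each of the edge-disjoint subpaths $P_1,P_8,P_{15},\dots$ has more than $\ln q/\ln R$ edges. Hence $P$ has $\Omega(J\ln q)=\Omega(\log^2n)$ edges.
\end{proof}

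Theorems~\ref{thm-upper2} and~\ref{thm-lower2} prove \eqref{eq-main2}, and Theorems~\ref{thm-upper} and~\ref{thm-lower} prove \eqref{eq-main}.

\subsection{Consequences for round complexity}

From a worst-case source, synchronous Bellman--Ford needs exactly $\ell(G)$ rounds to make all labels correct. Any algorithm that moves labels across one original edge per round needs at least as many, and this includes $\Delta$-stepping without shortcuts. The algorithm of \cite{CPPU15} takes $O(\ell_{R_G(\tau)\log n}\log n)$ rounds with high probability. The next corollary shows that, at constant diameter, taking more clusters does not improve the worst case of this parameter. It concerns the parameter only, and is not a lower bound for general MapReduce algorithms.

\begin{corollary}
Fix $D\ge2$ and let $1\le\tau\le n/5$. Among graphs with between $\tau$ and $n$ nodes, at most $m$ edges, and $\Psi(G)\le D$, the maximum of $\Ex\,\ell_{R_G(\tau)}$ is $\Theta(H_D(n,m))$. The same holds for $\Ex\,\ell_{R_G(\tau)\log n}$.
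\end{corollary}
\begin{proof}
We have $\ell_{R_G(\tau)}\le\ell_{R_G(\tau)\log n}\le\ell(G)$, which gives the upper bounds. For the lower bounds, take the graph of Theorem~\ref{thm-lower} or~\ref{thm-lower2} for $\lfloor n/2\rfloor$ and $\lfloor m/2\rfloor$. Attach $\lfloor n/2\rfloor$ leaves to $c_0$ or to $z$, respectively. That node is within $D-1$ hops of all others, so $\Psi(G)\le D$ still holds.

With probability $1-o(1)$, more than $n/5$ of the new edges have weight at least $1/2$. In any $\tau$-clustering one of their leaves is not a center, so $R_G(\tau)\ge1/2$. The long path of the construction has weight $o(1)$ with probability $1-o(1)$. For $D\ge3$ this follows from Lemma~\ref{lem-chain}, since $L\ln k/k\le K^{-\delta}$. So the path counts towards $\ell_{R_G(\tau)}$.
\end{proof}

Our results also cover graphs, possibly of large diameter, that consist of clusters of constant unweighted radius.

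\begin{corollary}
Fix an integer $r\ge2$ and $\epsilon>0$, and let $1\le\tau\le n^{1-\epsilon}$. Among connected graphs with at most $n$ nodes and at most $m$ edges that have a $\tau$-clustering of unweighted radius at most $r$, the maximum of $\Ex\,\ell(G)$ is $\Theta\big(\tau\,H_{2r}(\lfloor n/\tau\rfloor,\lfloor m/\tau\rfloor)\big)$, with constants depending on $r$ and $\epsilon$.
\end{corollary}
\begin{proof}
Since $\log(n/\tau)=\Theta(\log n)$, the upper bound follows from Theorem~\ref{thm-upper} with $D=2r$ and from \eqref{eq-main}. For the lower bound, take $\tau$ copies of the graph of Theorem~\ref{thm-lower} for $D=2r$, $\lfloor n/\tau\rfloor$ and $\lfloor m/\tau\rfloor$. Identify the joint $c_L$ of each copy with the joint $c_0$ of the next. Every node of a copy is within $g+1=r$ hops of its $c_0$, which gives the clustering. The shortest path between the two ends is the concatenation of the shortest paths across the copies, so their expected numbers of edges add up.
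\end{proof}

\begin{thebibliography}{FKNP21}

\bibitem[ABL10]{ABL10}
L.~Addario-Berry, N.~Broutin, and G.~Lugosi.
\newblock The longest minimum-weight path in a complete graph.
\newblock {\em Combinatorics, Probability and Computing}, 19(1):1--19, 2010.

\bibitem[BHH10]{BHH10}
S.~Bhamidi, R.~van der Hofstad, and G.~Hooghiemstra.
\newblock First passage percolation on random graphs with finite mean degrees.
\newblock {\em Annals of Applied Probability}, 20(5):1907--1965, 2010.

\bibitem[CPPU15]{CPPU15}
M.~Ceccarello, A.~Pietracaprina, G.~Pucci, and E.~Upfal.
\newblock A practical parallel algorithm for diameter approximation of massive weighted graphs.
\newblock arXiv:1506.03265, 2015.

\bibitem[DDF$^+$17]{DDF17}
L.~Devroye, V.~Dujmovi\'c, A.~Frieze, A.~Mehrabian, P.~Morin, and B.~Reed.
\newblock Notes on growing a tree in a graph.
\newblock arXiv:1707.00083, 2017.

\bibitem[DP93]{DP93}
R.~Davis and A.~Prieditis.
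\newblock The expected length of a shortest path.
\newblock {\em Information Processing Letters}, 46(3):135--141, 1993.

\bibitem[FKNP21]{FKNP21}
K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park.
\newblock Thresholds versus fractional expectation-thresholds.
\newblock {\em Annals of Mathematics}, 194(2):475--495, 2021.

\bibitem[Jan99]{Jan99}
S.~Janson.
\newblock One, two and three times $\log n/n$ for paths in a complete graph with random weights.
\newblock {\em Combinatorics, Probability and Computing}, 8(4):347--361, 1999.

\bibitem[KP21]{KP21}
S.~Kogan and M.~Parter.
\newblock Low-congestion shortcuts in constant diameter graphs.
\newblock In {\em Proc. ACM PODC}, 2021.

\bibitem[LPP99]{LyPP99}
R.~Lyons, R.~Pemantle, and Y.~Peres.
\newblock Resistance bounds for first-passage percolation and maximum flow.
\newblock {\em Journal of Combinatorial Theory, Series A}, 86(1):158--168, 1999.

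\bibitem[LPP06]{LPP06}
Z.~Lotker, B.~Patt-Shamir, and D.~Peleg.
\newblock Distributed MST for constant diameter graphs.
\newblock {\em Distributed Computing}, 18(6):453--460, 2006.

\bibitem[Mey02]{Mey02}
U.~Meyer.
\newblock {\em Design and Analysis of Sequential and Parallel Single-Source Shortest-Paths Algorithms}.
\newblock PhD thesis, Universit\"at des Saarlandes, 2002.

\bibitem[MS03]{MS03}
U.~Meyer and P.~Sanders.
\newblock $\Delta$-stepping: a parallelizable shortest path algorithm.
\newblock {\em Journal of Algorithms}, 49(1):114--152, 2003.

\end{thebibliography}

\end{document}
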